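# Approximate Intervention Spaces for Multi-Objective Causal Bandits: Exact Loss and Tight Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner acting on a causal system with $d$ rewards must decide which sets of variables are worth targeting. Elahi, Ghasemi and Kocaoglu (2026) characterized a minimal family that preserves the Pareto frontier of randomized policies: the possibly Pareto-optimal minimal intervention sets (PPOMISs). We determine how far this family can be reduced when each reward may drop by $\varepsilon$. First, we give an exact graphical formula for the worst-case loss of any family of targets. No PPOMIS can be removed at loss below $1/d$, while at loss $1/d$ an exponential family can collapse to $d$ sets. Second, suppose that each reward has at most $s$ ancestors, the graph on the intervenable variables has degree at most $\Delta$, and $c$ variables are confounded with a reward they influence. Then $\exp(O(c(\Delta-1)^{(s-1)/\varepsilon}))$ sets suffice, however large the graph is. We prove a doubly exponential lower bound with the same leading constant in the top exponent. Finally, we construct graphs with exponentially many PPOMISs on which $d$ sets lose only $\Theta(2^{-d})$ when all variables are binary. Learning on these $d$ sets is minimax optimal, up to a constant factor, over an exponentially long range of horizons.

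## 1 Introduction

A treatment or a public program is usually judged by several outcomes, and the number of ways to intervene grows exponentially with the number of variables. Causal bandits use a known graph to reduce this burden (Lattimore et al., 2016). For one reward, Lee and Bareinboim (2018) characterized the targets that can be optimal, and Park and Lee (2025) studied dominance between restricted action spaces. Bhatija et al. (2025) introduced the search-space problem for several rewards.

The closest work is Elahi et al. (2026). They allow randomized policies, characterize the PPOMISs, and run bandit algorithms on the resulting actions. Their family is minimal because each member is needed in some model. This leaves open how much a member is worth, which is what matters at a finite horizon. Moreover, their definition compares a target with one competing target at a time, although their algorithms can randomize across targets.

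We show that randomizing across targets permits a much larger reduction. In their construction, one reward can make it useful to leave a variable untouched. A second reward can then make it useful to leave a neighbor untouched, and so on. Cutting such a cascade harms only the rewards at the cut, and a random cut spreads the harm thinly.

Approximate Pareto sets are well studied for a given optimization instance (Papadimitriou and Yannakakis, 2000; Diakonikolas and Yannakakis, 2008). Our family must instead be chosen from the graph alone and work for every compatible model. Our contributions are as follows.

- We express the worst-case loss of every family of targets through finite games defined by the graph (Theorem 1). The PPOMIS family remains smallest for all $\varepsilon<1/d$. The loss from removing a single PPOMIS is NP-hard to compute (Theorem 2).
- For fixed $s$, $\Delta$ and $0<\varepsilon<1/2$, the smallest family has size $2^{\Theta(c)}$ on every graph (Theorem 3). We also determine its worst-case dependence on $\varepsilon$ (Theorem 4).
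- We give an example that attains the threshold $1/d$ and has loss $\Theta(2^{-d})$ with binary variables (Theorem 5). We prove matching regret bounds for it (Theorem 6).

## 2 Preliminaries and Problem Setup

Let $\mathcal G$ be an acyclic causal graph with intervenable *action nodes* $\mathbf X$ and binary rewards $Y_1,\dots,Y_d$. As in the main text of Elahi et al. (2026), no reward is an ancestor of another. After deleting action nodes that influence no reward, we may assume that rewards have no children. We call $v$ a *successor* of $u$ if $u\to v$ or $u\leftrightarrow v$.

A structural causal model (SCM) compatible with $\mathcal G$ makes each node a function of its parents and of independent exogenous variables. Two nodes may share an exogenous variable only if a bidirected edge joins them. Action nodes have finite domains. As in the necessity proofs of Elahi et al. (2026), these domains are part of the model.

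An *action* is an intervention $do(\mathbf W=\mathbf w)$ with *target* $\mathbf W\subseteq\mathbf X$. A *policy* $\pi$ draws an action independently of the exogenous variables, and $\mu_i(\pi)$ is the resulting mean of $Y_i$. For a nonempty family $\mathcal F$ of targets, $\Pi(\mathcal F)$ denotes the policies that use only targets in $\mathcal F$.

We use two notions from Elahi et al. (2026, Section 4). A target $\mathbf W$ is a *minimal intervention set* (MIS) if each of its nodes has a directed path to a reward that avoids the rest of $\mathbf W$. An MIS $\mathbf W$ is a *PPOMIS* if, in some SCM, some policy in $\Pi(\{\mathbf W\})$ is not weakly dominated by a policy in $\Pi(\{\mathbf W'\})$ for any other MIS $\mathbf W'$. We write $\mathcal P$ for the family of PPOMISs and $H$ for binary entropy in bits.

## 3 Approximate Optimality under Randomized Policies

**Definition 1.** The *loss* of a family $\mathcal F$ is
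$$\ell(\mathcal F)=\sup_{\mathcal M}\ \max_{\pi}\ \min_{\pi'\in\Pi(\mathcal F)}\ \max_{i\in[d]}\ \big(\mu_i(\pi)-\mu_i(\pi')\big),$$
where $\mathcal M$ ranges over compatible SCMs and $\pi$ over all policies. The *binary loss* $\ell_2(\mathcal F)\le\ell(\mathcal F)$ restricts the supremum to SCMs with binary action nodes. Let $N_\varepsilon(\mathcal G)=\min\{|\mathcal F|:\ell(\mathcal F)\le\varepsilon\}$.

Our running example is the *chain graph* $\mathcal G_{d,m}$, for $d\ge2$ and $m\ge1$. Its action nodes are $X_1,\dots,X_d$ and $\mathbf Z=\{Z_1,\dots,Z_m\}$. Its edges are:

- $X_1\to Y_1$ and $X_1\leftrightarrow Y_1$;
- $X_{j-1}\to Y_j\leftarrow X_j$ and $X_{j-1}\leftrightarrow X_j$, for $2\le j\le d$;
- $Z_l\to X_d$ and $Z_l\leftrightarrow X_d$, for $l\in[m]$.

Reward $Y_1$ may require leaving $X_1$ untouched. Then $Y_2$ may require leaving $X_2$ untouched, to preserve its correlation with $X_1$. The cascade reaches $X_d$, and every subset of $\mathbf Z$ turns out to be a PPOMIS.

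Now put $\mathbf C_j=\{X_j,\dots,X_d\}$ and $\mathcal C=\{\mathbf C_1,\dots,\mathbf C_d\}$. To imitate an action on a subset of $\mathbf Z$, choose $j$ uniformly. Then set $\mathbf C_j$ to an independent sample from its joint law under that action. Only the mean of $Y_j$ can change, so each reward loses at most $1/d$. The next section shows that this kind of imitation is worst-case optimal on every graph.

## 4 Characterizing the Loss of an Intervention Family

Let $\mathbf T_i(\mathbf W)$ consist of $Y_i$ and all nodes with a directed path to $Y_i$ that contains no node of $\mathbf W$.

**Definition 2.** A target $\mathbf W'$ *serves* $Y_i$ *for* $\mathbf W$ if both conditions hold:

- **(S1)** $\mathbf T_i(\mathbf W')\subseteq\mathbf T_i(\mathbf W)$.
- **(S2)** No node of $\mathbf T_i(\mathbf W')$ has a successor in $\mathbf T_i(\mathbf W)\setminus\mathbf T_i(\mathbf W')$.

The *replay* of an action $a$ on $\mathbf W'$ is the policy that samples $\mathbf w'$ from the law of $\mathbf W'$ under $a$ and then plays $do(\mathbf W'=\mathbf w')$.

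**Lemma 1.** In every SCM, replaying $do(\mathbf W=\mathbf w)$ on $\mathbf W'$ preserves the mean of each reward that $\mathbf W'$ serves for $\mathbf W$.

**Lemma 2.** For every $\mathbf W$ and integer $K\ge2$, there is an SCM with two properties. Some action on $\mathbf W$ makes all rewards equal to $1$. Whenever $\mathbf W'$ does not serve $Y_i$ for $\mathbf W$, every action on $\mathbf W'$ has $\mu_i\le1/K$.

Lemma 1 is a reward-by-reward version of the matching argument in Theorem 1 of Elahi et al. (2026). Lemma 2 develops the latent-matching constructions of that paper and of Lee and Bareinboim (2018). It supplies a single model that detects every unserved reward of every competing target.

**Theorem 1 (Exact loss).** For every graph and every nonempty family $\mathcal F$,
$$\ell(\mathcal F)=\max_{\mathbf W\subseteq\mathbf X}\ \min_{\sigma}\ \max_{i\in[d]}\ \Pr_{\mathbf W'\sim\sigma}\big[\mathbf W'\text{ does not serve }Y_i\text{ for }\mathbf W\big],$$
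where $\sigma$ ranges over distributions on $\mathcal F$. Moreover, in every SCM, each policy $\pi$ admits $\pi'\in\Pi(\mathcal F)$ with $\mu_i(\pi')\ge(1-\ell(\mathcal F))\mu_i(\pi)$ for all $i$.

Since $\mathcal F$ is arbitrary, the formula also gives the exact price of restrictions such as a cap on the size of an intervention.

**Corollary 1.** An MIS is a PPOMIS if and only if no other MIS serves all rewards for it. Furthermore, $N_\varepsilon(\mathcal G)=|\mathcal P|$ for $0\le\varepsilon<1/d$.

By Corollary 1 and Lemma 2, replacing a PPOMIS with any *single* other MIS has worst-case loss $1$. All savings below therefore come from randomizing across targets.

Elahi et al. (2026) test membership in $\mathcal P$ in polynomial time. The quantitative question is harder.

**Theorem 2.** Given $\mathcal G$ and $\mathbf W\in\mathcal P$, computing $\ell(\mathcal P\setminus\{\mathbf W\})$ is NP-hard. For every fixed $\eta\in(0,1)$, so is approximating $1-\ell(\mathcal P\setminus\{\mathbf W\})$ within a factor $d^{1-\eta}$.

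## 5 Size of the Smallest Approximate Intervention Space

A *seed* is an action node that is both an ancestor and a bidirected neighbor of the same reward. For $s\ge2$ and $\Delta\ge3$, an *$(s,\Delta,c)$-graph* satisfies three conditions:

- each reward has at most $s$ ancestors;
- each action node is adjacent to at most $\Delta$ other action nodes;
- there are exactly $c$ seeds.

**Theorem 3.** For every $(s,\Delta,c)$-graph and $0<\varepsilon\le1/2$,
$$\frac{1-H(\varepsilon)}{s}\,c\ \le\ \log_2N_\varepsilon(\mathcal G)\ \le\ 3c\,(\Delta-1)^{(s-1)/\varepsilon}.$$

Neither bound involves the number of nodes or rewards. In contrast, Appendix A.5 gives $(2,3,1)$-graphs with $n$ action nodes and more than $2^{n/2}$ PPOMISs.

The family behind the upper bound is explicit. It consists of the targets whose untouched action nodes all lie within distance $\lceil(s-1)/\varepsilon\rceil-1$ of a seed. The proof cuts each cascade at a random depth, in the manner of the shifting technique of Baker (1994). The next result shows that no other construction is substantially smaller in the worst case.

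**Theorem 4 (Lower bound).**

**(a)** For all $s\ge2$, $\Delta\ge3$, $c\ge1$ and $0<\varepsilon\le1/4$, some $(s,\Delta,c)$-graph satisfies
$$\log_2N_\varepsilon(\mathcal G)\ \ge\ \tfrac12\,\varepsilon^2c\,(\Delta-1)^{(s-1)(1/\varepsilon-4)}.$$

**(b)** For $0<\varepsilon\le1/8$, there is a $(3,3,1)$-graph on which $\ell_2(\mathcal F)\le\varepsilon$ implies $\log_2|\mathcal F|\ge\varepsilon^2\,2^{1/(2\varepsilon)-3}$.

Thus, for fixed $s,\Delta$ and $c\ge1$, the worst $(s,\Delta,c)$-graph has
$$\ln\ln N_\varepsilon=(1+o(1))\,\frac{(s-1)\ln(\Delta-1)}{\varepsilon}\qquad\text{as }\varepsilon\to0.$$
Part (b) shows that doubly exponential growth persists for binary variables.

## 6 Binary Variables and Learning on the Reduced Space

On particular graphs, binary variables permit far more pruning than general domains do.

**Theorem 5.** The graph $\mathcal G_{d,m}$ has $2^m+d$ PPOMISs. Its $d$-member family $\mathcal C$ satisfies
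$$\ell(\mathcal C)=\frac1d,\qquad 2^{-d-10}\le\ell_2(\mathcal C)\le2^{1-d}.$$

The equality shows that the threshold in Corollary 1 is sharp for every $d\ge2$. The binary bound holds because one bit cannot be strongly correlated with two independent neighbors. Intervening on the tail of the chain removes the resulting errors, and this gain nearly pays for the cut. With $m=d$, all but $d$ of the $2^d+d$ PPOMISs can be removed at exponentially small cost.

We now turn to learning. The learner knows a probability vector $\lambda$ of reward weights, may play any action, and observes every node. Its regret over $T$ rounds is
$$R_T=\sum_{t\le T}\Big(\max_a\lambda^\top\mu(a)-\lambda^\top\mu(A_t)\Big).$$
Let $R_T^*$ be the minimax expected regret over binary SCMs on $\mathcal G_{d,m}$, for the worst $\lambda$.

**Theorem 6.** If $8^d\le T\le2^{m-1}$, then $R^*_T=\Theta(2^{-d}T)$, with absolute constants. The upper bound is attained using only targets in $\mathcal C$.

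Here $\mathcal C$ has fewer than $2^{d+1}$ actions, while $\mathcal P$ has $k>3^m$. The $\tilde O(\sqrt{kT})$ guarantees of Elahi et al. (2026) exceed $T$ throughout this range. Discarding almost all PPOMISs improves on the trivial bound by a factor of order $2^d$, and no algorithm does better by more than a constant.

## 7 Conclusion

The PPOMIS family cannot be reduced at loss below $1/d$, but it can shrink exponentially at that loss. On graphs with local rewards, the size needed at fixed accuracy is governed by the number of seeds, with a tight doubly exponential dependence on $1/\varepsilon$. Our general size bounds count targets, and one target may still carry many actions. We do not give an exact formula for the binary loss on general graphs, or for graphs in which rewards influence one another.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
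- B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
- S. Bhatija, P.-D. Zuercher, J. Thumm and T. Bohné. Multi-objective causal Bayesian optimization. *ICML*, 2025.
- I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. *SODA*, 2008.
- M. Q. Elahi, M. Ghasemi and M. Kocaoglu. Multi-objective causal bandits: Minimal intervention space and policy-level learning. arXiv:2611.19634, 2026.
- A. Kela, K. von Prillwitz, J. Åberg, R. Chaves and D. Gross. Semidefinite tests for latent causal structures. *IEEE Trans. Inf. Theory*, 2020.
- F. Lattimore, T. Lattimore and M. Reid. Causal bandits: Learning good interventions via causal inference. *NeurIPS*, 2016.
- S. Lee and E. Bareinboim. Structural causal bandits: Where to intervene? *NeurIPS*, 2018.
- L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 1975.
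- A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
- C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- M. W. Park and S. Lee. On transportability for structural causal bandits. arXiv:2511.17953, 2025.
- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*, 2007.

## A Technical Appendix

### A.1 Proofs of Lemmas 1 and 2

Write $\mathbf T=\mathbf T_i(\mathbf W)$, $\mathbf T'=\mathbf T_i(\mathbf W')$ and $\mathbf B=\mathsf{pa}(\mathbf T')\setminus\mathbf T'$. By definition, $\mathbf B\subseteq\mathbf W'$ and $\mathsf{pa}(\mathbf T)\subseteq\mathbf T\cup\mathbf W$.

**Proof of Lemma 1.** By (S1), neither intervention touches $\mathbf T'$. Under both, $Y_i$ is therefore the same function of $\mathbf B$ and of the exogenous variables $\mathbf U'$ entering $\mathbf T'$.

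Let $\mathbf D=\mathbf T\setminus\mathbf T'$, so that $\mathbf B\subseteq\mathbf D\cup\mathbf W$. By (S2), all parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf W$, and no variable of $\mathbf U'$ enters $\mathbf D$. Hence $\mathbf B$ is independent of $\mathbf U'$ under $do(\mathbf W=\mathbf w)$. Under the replay, $\mathbf B$ has the same law and is again independent of $\mathbf U'$. So $Y_i$ has the same law. ∎

**Proof of Lemma 2.**

*Step 1: The model.* Give each action node and each bidirected edge an independent *key*, uniform on $[K]$. A node *owns* its private key, if it has one, and the keys of its incident bidirected edges.

Define a set $\mathcal K(v)$ of key names for each action node, in topological order. For $v\in\mathbf W$, let $\mathcal K(v)=\emptyset$. Otherwise, $\mathcal K(v)$ consists of the keys owned by $v$ together with $\mathcal K(p)$ for every parent $p$. The domain of $v$ consists of a symbol $\bot$ and all *records*, meaning maps $\mathcal K(v)\to[K]$.

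A node of $\mathbf W$ outputs $\bot$ unless it is intervened on. Every other node performs a test. The test passes if no parent equals $\bot$, and the parents' records and the true values of the node's own keys agree wherever they overlap. An action node outputs the union of these data if the test passes, and $\bot$ otherwise. A reward outputs $1$ exactly when its test passes.

Setting all nodes of $\mathbf W$ to the empty record makes every record truthful. All rewards then equal $1$.

*Step 2: Unserved rewards.* Fix an action on $\mathbf W'$. Suppose (S1) fails. Then some directed path to $Y_i$ avoids $\mathbf W'$ and meets $\mathbf W$. The symbol $\bot$ propagates along it, so $Y_i=0$.

Suppose instead that (S1) holds and $u\in\mathbf T'$ has a successor $v\in\mathbf T\setminus\mathbf T'$. Then $u$ owns a key $\kappa\in\mathcal K(v)$: its private key if $u\to v$, or the edge key if $u\leftrightarrow v$. Take a directed path from $v$ to $Y_i$ inside $\mathbf T$, and let $b$ be its last node outside $\mathbf T'$. Then $b\in\mathbf B\subseteq\mathbf W'$ and $\kappa\in\mathcal K(b)$.

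If $Y_i=1$, every test in $\mathbf T'$ passes, and the data of each such test are contained in the data tested at $Y_i$. These include both the true value of $\kappa$ and the constant record assigned to $b$. They agree with probability at most $1/K$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Let $\nu(\mathbf W)$ be the inner min–max value, attained by $\sigma_{\mathbf W}$, and let $\nu=\max_{\mathbf W}\nu(\mathbf W)$.

Given $\pi$, draw an action from it, with target $\mathbf W$ say, and replay that action on $\mathbf W'\sim\sigma_{\mathbf W}$. Rewards are nonnegative, so Lemma 1 shows that the resulting policy has $\mu_i(\pi')\ge(1-\nu)\mu_i(\pi)$ for all $i$. In particular, $\ell(\mathcal F)\le\nu$.

Conversely, take the model of Lemma 2 for a maximizing $\mathbf W$. Every policy in $\Pi(\mathcal F)$ leaves some reward unserved with probability at least $\nu$. That reward has mean at most $1-\nu(1-1/K)$, while an action on $\mathbf W$ makes every mean $1$. Letting $K\to\infty$ gives $\ell(\mathcal F)\ge\nu$. ∎

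**Proof of Corollary 1.** If another MIS serves all rewards for $\mathbf W$, Lemma 1 matches every policy on $\mathbf W$, so $\mathbf W\notin\mathcal P$. If none does, Lemma 2 shows that $\mathbf W\in\mathcal P$. We next record two facts.

**(F1)** *Serving $Y_i$ is transitive.* Suppose $\mathbf T''\subseteq\mathbf T'\subseteq\mathbf T$, with (S2) holding for both inclusions. A successor of $\mathbf T''$ that lies in $\mathbf T$ must lie in $\mathbf T'$, and therefore in $\mathbf T''$.

**(F2)** *For every target, some PPOMIS serves all rewards for it.* The set
$$\bigcup_i\big(\mathsf{pa}(\mathbf T_i(\mathbf W))\setminus\mathbf T_i(\mathbf W)\big)$$
is an MIS with the same sets $\mathbf T_i$ as $\mathbf W$. It equals $\mathbf W$ when $\mathbf W$ is an MIS, so an MIS is determined by its sets $\mathbf T_i$. Start from this MIS and repeatedly move to another MIS that serves all rewards for the current one. Each move strictly decreases $\sum_i|\mathbf T_i|$. The process ends at a PPOMIS, and (F1) applies.

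By (F2) and Theorem 1, $\ell(\mathcal P)=0$. By (F1) and (F2), any family can be replaced by a subfamily of $\mathcal P$ with no larger size or loss. If this subfamily omits $\mathbf W\in\mathcal P$, each of its members fails to serve some reward for $\mathbf W$. Under any $\sigma$ the $d$ failure probabilities then sum to at least $1$, so the loss is at least $1/d$. ∎

### A.3 Proof of Theorem 2

Let $\Gamma$ be an undirected graph on $[d]$ with at least one edge. Its fractional chromatic number $\chi_f$ satisfies
$$1/\chi_f=\max_\tau\min_i\Pr_{I\sim\tau}[i\in I],$$
where $\tau$ ranges over distributions on independent sets.

Create a node $O$ that is a parent of every reward. For each edge $e=\{i,j\}$ with $i<j$, write $i(e)=i$ and add nodes $P_e,Q_e$ with edges
$$P_e\leftrightarrow Y_i,\quad P_e\to Y_i,\quad P_e\to Y_j,\quad P_e\to Q_e,\quad P_e\leftrightarrow Q_e\leftrightarrow O,\quad Q_e\to Y_l\ \ (l\ne i).$$
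Below, serving is for the target $\emptyset$.

*Step 1: A nonempty target serves an independent set.* Suppose $\mathbf W'$ serves both ends of $e=\{i,j\}$, with $i<j$. Condition (S2) for $Y_i$ gives $P_e\notin\mathbf W'$. Condition (S2) for $Y_j$ then gives $Q_e,O\notin\mathbf W'$. Every $Q_f$ is a parent of $Y_i$ or of $Y_j$. Applying (S2) for that reward along $O\leftrightarrow Q_f\leftrightarrow P_f$ gives $Q_f,P_f\notin\mathbf W'$. Hence $\mathbf W'=\emptyset$. This also shows that $\emptyset\in\mathcal P$.

*Step 2: Every independent set $I$ is served.* Intervene on all action nodes except the $P_e$ with $i(e)\in I$. For $l\in I$, independence gives $\mathbf T_l=\{Y_l\}\cup\{P_e:i(e)=l\}$. The successors outside this set are other rewards and nodes $Q_e$ with $i(e)=l$. None is an ancestor of $Y_l$, so $Y_l$ is served. By (F1) and (F2), some PPOMIS serves all rewards for this target and hence serves $I$. By (S1), it contains $O$.

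Finally, take $\mathcal F=\mathcal P\setminus\{\emptyset\}$. By (F1) and (F2), the maximum in Theorem 1 is attained at $\emptyset$. Steps 1 and 2 give
$$1-\ell(\mathcal F)=1/\chi_f.$$
The chromatic number satisfies $\chi_f\le\chi\le(1+\ln d)\chi_f$ (Lovász, 1975). Approximating $\chi$ within $d^{1-\eta}$ is NP-hard for every fixed $\eta\in(0,1)$ (Zuckerman, 2007). Both claims follow. ∎

### A.4 Proof of Theorem 3

We use the classical case of the random access code bound (Nayak, 1999).

**Lemma 3.** Let $J$ be a uniform subset of a finite set $I$, and let $\mathbf W'\in\mathcal F$ be jointly distributed with $J$. Suppose each bit $\mathbb 1\{x\in J\}$ can be guessed from $\mathbf W'$ with error probability at most $p\le1/2$. Then $\log_2|\mathcal F|\ge|I|(1-H(p))$.

**Proof.** By subadditivity and Fano's inequality, the entropy of $J$ given $\mathbf W'$ is at most $|I|H(p)$. Their mutual information is therefore at least $|I|(1-H(p))$, and it is at most $\log_2|\mathcal F|$. ∎

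**Upper bound.** Put $L=\lceil(s-1)/\varepsilon\rceil$. Let $\mathbf N$ contain the action nodes within distance $L-1$ of a seed, measured in the undirected graph on action nodes. Then
$$|\mathbf N|\le c\Big(1+\Delta\sum_{t=0}^{L-2}(\Delta-1)^t\Big)\le3c(\Delta-1)^{L-1}\le3c(\Delta-1)^{(s-1)/\varepsilon}.$$
Let $\mathcal F=\{\mathbf X\setminus\mathbf R:\mathbf R\subseteq\mathbf N\}$.

Fix a target $\mathbf W$ and build layers in $\mathbf X\setminus\mathbf W$. Layer $1$ contains the seeds outside $\mathbf W$. Layer $t+1$ contains the successors of layer $t$ in $\mathbf X\setminus\mathbf W$ that belong to no earlier layer. Let $\mathbf R_t$ be the union of the first $t$ layers and put $\mathbf W_t=\mathbf X\setminus\mathbf R_t$. For $t\in[L]$ we have $\mathbf W_t\in\mathcal F$. Condition (S1) holds because $\mathbf W_t\supseteq\mathbf W$.

Suppose (S2) fails for $Y_i$, so that some $u\in\mathbf T_i(\mathbf W_t)$ has a successor $v\in\mathbf T_i(\mathbf W)\setminus\mathbf T_i(\mathbf W_t)$. Take a directed path from $v$ to $Y_i$ that avoids $\mathbf W$. It must meet $\mathbf W_t$. Let $v'$ be its first node in $\mathbf W_t$, and let $u'$ be the preceding node, with $u'=u$ if $v'=v$.

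If $u'=Y_i$, then $v'$ is a seed outside $\mathbf W$, contradicting $v'\in\mathbf W_t$. So $u'\in\mathbf R_t$, while its successor $v'$ lies outside $\mathbf R_t\cup\mathbf W$. Thus $u'$ is in layer $t$ and $v'$ is in layer $t+1$. Both are ancestors of $Y_i$.

The ancestors of $Y_i$ occupy at most $s$ layers, so this happens for at most $s-1$ values of $t$. Choosing $t$ uniformly in $[L]$ and applying Theorem 1 gives $\ell(\mathcal F)\le(s-1)/L\le\varepsilon$.

**Lower bound.** For each seed $x$, fix a reward $Y_{i(x)}$ confounded with $x$ and a directed path from $x$ to it. Let $\mathbf P_x$ be the set of at most $s$ action nodes on this path. Color the seeds greedily with $s$ colors, in reverse topological order, so that $x$ differs from every other seed in $\mathbf P_x$. Some color class $I$ has at least $c/s$ members.

For $J\subseteq I$, put $\mathbf W_J=\mathbf X\setminus\bigcup_{x\in J}\mathbf P_x$. For $x\in I$, we have $x\in\mathbf T_{i(x)}(\mathbf W_J)$ exactly when $x\in J$. If $\mathbf W'$ serves $Y_{i(x)}$ for $\mathbf W_J$, then (S1), (S2) and the edge $Y_{i(x)}\leftrightarrow x$ give
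$$x\in\mathbf T_{i(x)}(\mathbf W')\iff x\in J.$$
If $\ell(\mathcal F)\le\varepsilon$, draw $\mathbf W'\sim\sigma_{\mathbf W_J}$. By Theorem 1, each bit is recovered with error at most $\varepsilon$. Lemma 3 completes the proof. ∎

### A.5 Proof of Theorem 4

**Part (a).** Put $g=\lfloor1/\varepsilon\rfloor-3\ge1$. Take $c$ disjoint complete $(\Delta-1)$-ary trees of depth $(s-1)g$. Their vertices are the action nodes and their edges are bidirected.

Give each root $x$ a reward $Y$ with $x\to Y$ and $x\leftrightarrow Y$. Split every root-to-leaf path into $g$ consecutive segments of $s-1$ edges. Give each distinct segment a reward whose parents are its $s$ vertices. This is an $(s,\Delta,c)$-graph. Its set $I$ of leaves has size $c(\Delta-1)^{(s-1)g}$.

Suppose $\ell(\mathcal F)\le\varepsilon$. Regard each $J\subseteq I$ as a target and draw $\mathbf W'\sim\sigma_J$. Fix a leaf $z$.

- If $z\in J$ and the reward of its last segment is served, then (S1) forces $z\in\mathbf W'$. So $\Pr[z\notin\mathbf W']\le\varepsilon$.
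- If $z\notin J$, suppose the root reward and all $g$ segment rewards on its path are served. Then (S2) keeps the root out of $\mathbf W'$, and then each successive vertex of the path. So $\Pr[z\in\mathbf W']\le(g+1)\varepsilon$.

For uniform $J$, guessing that $z\in J$ exactly when $z\in\mathbf W'$ has error at most $(g+2)\varepsilon/2\le(1-\varepsilon)/2$. Lemma 3 and Pinsker's inequality give
$$\log_2|\mathcal F|\ge|I|\Big(1-H\big(\tfrac{1-\varepsilon}2\big)\Big)\ge|I|\,\varepsilon^2/2.$$
Since $g\ge1/\varepsilon-4$, part (a) follows.

For any depth, the same use of (S1) and (S2) shows that only $J$ itself serves all rewards for $J$. Every set of leaves is therefore a PPOMIS. Taking $(s,\Delta,c)=(2,3,1)$ gives the example quoted after Theorem 3.

**Part (b).** Put $g=\lfloor1/(2\varepsilon)\rfloor-3$. Take a complete binary tree of depth $g$, with a root reward as above. Replace each edge from a vertex $x$ to its child $y$ by a new action node $V_y$ and edges $x\to V_y\leftrightarrow y$. Add a reward with parents $x,V_y,y$. This is a $(3,3,1)$-graph.

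For a set $J$ of leaves, define a binary SCM. Each tree vertex $y$ has a fair latent bit $U_y$ on its bidirected edge. Set $V_y=x\oplus U_y$. The root reward tests whether the root equals its latent bit. For $y\notin J$, set $y=U_y$, and let the reward of the edge into $y$ test whether $x\oplus V_y\oplus y=0$. For $y\in J$, set $y=0$ and let that reward equal $y$.

The action $do(J=\mathbf 1)$ makes all rewards $1$. If $\ell_2(\mathcal F)\le\varepsilon$, some policy in $\Pi(\mathcal F)$ therefore has all means at least $1-\varepsilon$. Let $\mathbf W'$ be its random target.

Intervening on the root gives the root reward mean $1/2$. For $y\notin J$, intervening on $y$ but not on its tree parent $x$ gives the edge reward mean $1/2$, whether or not $V_y$ is intervened on. Each of these events thus has probability at most $2\varepsilon$.

Consequently, $\Pr[z\in\mathbf W']\le2\varepsilon(g+1)$ for a leaf $z\notin J$, and $\Pr[z\notin\mathbf W']\le\varepsilon$ for $z\in J$. The calculation of part (a), with $2\varepsilon$ in place of $\varepsilon$, gives $\log_2|\mathcal F|\ge2\varepsilon^2\,2^g\ge\varepsilon^2\,2^{1/(2\varepsilon)-3}$. ∎

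### A.6 Proof of Theorem 5

*Step 1: General domains.* Suppose $\mathbf W$ contains some $X_j$, and take the least such $j$. For $i\le j$ we have $\mathbf T_i(\mathbf C_j)=\mathbf T_i(\mathbf W)$. For $i>j$ we have $\mathbf T_i(\mathbf C_j)=\{Y_i\}$, which has no successors. So $\mathbf C_j$ serves every reward for $\mathbf W$. If instead $\mathbf W\subseteq\mathbf Z$, the same check shows that $\mathbf C_j$ serves every reward except $Y_j$. Theorem 1 gives $\ell(\mathcal C)=1/d$.

A target serving all rewards for $\mathbf W\subseteq\mathbf Z$ must omit $X_1,\dots,X_d$ and $\mathbf Z\setminus\mathbf W$ by (S2). It must then contain $\mathbf W$ by (S1), so it equals $\mathbf W$. Similarly, an MIS serving all rewards for $\mathbf C_j$ omits $X_1,\dots,X_{j-1}$ and contains $\mathbf C_j$, so it equals $\mathbf C_j$. By Corollary 1, $\mathcal P$ consists of $\mathcal C$ and the subsets of $\mathbf Z$.

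*Step 2: A recursion for binary models.* By Step 1 and linearity, it suffices to approximate one action $a^*$ on a subset of $\mathbf Z$. By the minimax theorem, it suffices to show, for every probability vector $\lambda$, that
$$\gamma:=\lambda^\top\mu(a^*)-\max_{\pi\in\Pi(\mathcal C)}\lambda^\top\mu(\pi)\le2^{1-d}.$$
Assume $\gamma>0$. Unless stated otherwise, probabilities in Steps 2 and 3 are under $a^*$.

For $2\le j\le d$, let $f_j(x,y)=\lambda_j\mathbb E[Y_j\mid do(X_{j-1}=x,X_j=y)]$. Since $Y_j$ is unconfounded, its weighted mean under any action is the mean of $f_j(X_{j-1},X_j)$. Put $F_d=0$ and define
$$F_{j-1}(x)=\max_y\{f_j(x,y)+F_j(y)\},\qquad D_j(x,y)=F_{j-1}(x)-f_j(x,y)-F_j(y).$$
Then $D_j\in[0,1]$, and each row of $D_j$ contains a zero. Let $e_j=\mathbb ED_j(X_{j-1},X_j)$ and $\Phi_j=\gamma+\sum_{l=j}^de_l$, so that $\Phi_{d+1}=\gamma$.

By telescoping, the weighted mean of $Y_j,\dots,Y_d$ under $a^*$ is $\mathbb EF_{j-1}(X_{j-1})-\sum_{l\ge j}e_l$. Compare this with the action on $\mathbf C_j$ that sets $X_j=y$ and chooses the later values optimally. That action leaves the earlier rewards unchanged and earns $\mathbb EF_{j-1}(X_{j-1})-\mathbb ED_j(X_{j-1},y)$ on the rest. Hence
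$$\mathbb ED_j(X_{j-1},y)\ge\Phi_j>0\qquad(y=0,1).$$
No column of $D_j$ vanishes, so there is a bijection $\varphi$ of $\{0,1\}$ with $D_j(x,\varphi(x))=0$. The last inequality becomes
$$\Pr[X_{j-1}=x]\;D_j(x,1-\varphi(x))\ge\Phi_j\qquad(x=0,1).\tag{1}$$

Write $v_j=\operatorname{Var}X_j$. By (1), $v_{j-1}>0$, and we may define
$$\beta_j=\Pr[X_j=1\mid X_{j-1}=1]-\Pr[X_j=1\mid X_{j-1}=0]=\frac{\operatorname{Cov}(X_{j-1},X_j)}{v_{j-1}}.$$
Again by (1),
$$e_j\ge\Phi_j\sum_x\Pr[X_j\ne\varphi(x)\mid X_{j-1}=x]\ge\Phi_j(1-|\beta_j|).$$
Thus $\Phi_{j+1}\le|\beta_j|\Phi_j$. Also, (1) gives $\Phi_2\le\min_x\Pr[X_1=x]\le2v_1$. Therefore
$$\gamma\le2v_1\prod_{j=2}^d|\beta_j|.\tag{2}$$

*Step 3: Bounding the product.* We split each variance among latent variables, as in Kela et al. (2020). The bidirected edges form a tree, so each exogenous variable enters at most two nodes. For $2\le j\le d$, let $U_j$ collect those shared by $X_{j-1}$ and $X_j$. Put
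$$v_j^-=\operatorname{Var}\mathbb E[X_j\mid U_j],\qquad v_{j-1}^+=\operatorname{Var}\mathbb E[X_{j-1}\mid U_j].$$

For $2\le j<d$, independence of $U_j$ and $U_{j+1}$ gives $v_j^-+v_j^+\le v_j$, and hence $(v_j^-v_j^+)^{1/2}\le v_j/2$. Given $U_j$, the variables $X_{j-1}$ and $X_j$ are independent. So Cauchy–Schwarz gives $|\operatorname{Cov}(X_{j-1},X_j)|\le(v_{j-1}^+v_j^-)^{1/2}$. Substituting into (2),
$$\gamma\le2\,(v_1^+v_d^-)^{1/2}\prod_{j=2}^{d-1}\frac{(v_j^-v_j^+)^{1/2}}{v_j}\le2\cdot\frac14\cdot2^{-(d-2)}=2^{1-d}.$$

*Step 4: A matching binary model.* We now redefine $U_j$, $\Phi_j$ and $D_j$ for a specific SCM. For $j\in[d]$, let $r_j=\min\{j,d+1-j\}$ and $u_j=1/(4r_j^2)$, and put $u_{d+1}=0$. Take independent $U_j\sim\mathrm{Ber}(u_j)$. Set $X_j=U_j\vee U_{j+1}$ and $\mathbf Z=\mathbf 0$. Write $X_0=U_1$ for the latent variable shared by $X_1$ and $Y_1$.

Without intervention, $p_{j-1}:=\Pr[X_{j-1}=1]$ lies in $[u_j,1/2]$, and
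$$\beta_j=(1-u_{j+1})\,u_j/p_{j-1}\qquad(j\in[d]).$$
Using these observational probabilities, define
$$\Phi_1=1,\quad\Phi_{j+1}=\beta_j\Phi_j,\quad D_j(x,y)=\frac{\Phi_j\,\mathbb 1\{x\ne y\}}{\Pr[X_{j-1}=x]},\quad h_j=\frac{\Phi_j}{p_{j-1}},\quad h=\sum_{j=1}^dh_j.$$
Let $Y_j$ be Bernoulli with mean $1-D_j(X_{j-1},X_j)/h_j\in[0,1]$, and put $\lambda_j=h_j/h$. Call $\sum_j\mathbb ED_j(X_{j-1},X_j)$ the *cost* of an action, so that $\lambda^\top\mu=1-\text{cost}/h$.

Without intervention, the $j$th term of the cost is $\Phi_j(1-\beta_j)=\Phi_j-\Phi_{j+1}$. The total is $1-\Phi_{d+1}$.

Say that the chain is *broken at $j$* if $X_0,\dots,X_{j-1}$ have their observational joint law and $X_j$ is constant. The $j$th term is then $\Phi_j$, so the cost is at least $(1-\Phi_j)+\Phi_j=1$. Every action on $\mathbf C_j$ breaks the chain at $j$. Hence $\ell_2(\mathcal C)\ge\Phi_{d+1}/h$.

*Step 5: Estimates.* For $j\ge2$,
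$$(u_{j-1}+u_j)(1-u_j)\le p_{j-1}\le u_{j-1}+u_j,\tag{3}$$
and
$$\frac{u_j}{u_{j-1}+u_j}=\frac{\theta_j}2\sqrt{\frac{u_j}{u_{j-1}}},\qquad\text{where }\theta_j=\frac{2r_{j-1}r_j}{r_{j-1}^2+r_j^2}\le1.$$
Since $\beta_1=1-u_2$, the left inequality in (3) telescopes to $\Phi_{j+1}\le2^{1-j}\sqrt{u_j/u_1}\le2^{1-j}$. Thus
$$h\le\sum_{j=1}^d\frac{2^{2-j}}{u_j}\le16\sum_{j\ge1}j^22^{-j}=96.$$

The right inequality in (3), together with $u_d=u_1$, gives
$$\Phi_{d+1}\ge2^{1-d}\prod_{j=2}^d(1-u_j)\prod_{j=2}^d\theta_j.$$
Each value $r$ occurs at most twice among the $r_j$, and $\sum_r1/(4r^2)<1/2$. So the first product is at least $1/4$.

If $r_{j-1}=r_j$, then $\theta_j=1$. Otherwise $\{r_{j-1},r_j\}=\{r,r+1\}$ for some $r$, and $\theta_j\ge1-\frac1{2r(r+1)}$. Each such pair occurs at most twice, and $\sum_r\frac1{2r(r+1)}=\frac12$. So the second product is also at least $1/4$.

Altogether, $\Phi_{d+1}/h\ge2^{-d-3}/96\ge2^{-d-10}$. ∎

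### A.7 Proof of Theorem 6

**Upper bound.** The MOSS algorithm has expected regret $O(\sqrt{kT})$ on $k$ arms with rewards in $[0,1]$ (Audibert and Bubeck, 2009). Run it on the fewer than $2^{d+1}$ actions of $\mathcal C$, with reward $\sum_i\lambda_iY_i$. By Theorem 5, the best of these actions is within $2^{1-d}$ of optimal. The regret is at most $2^{1-d}T+O(\sqrt{2^dT})$, which is $O(2^{-d}T)$ for $T\ge8^d$.

**Lower bound.** Use the weights and the model of Step 4 in Appendix A.6. For $\mathbf z\in\{0,1\}^m$, obtain $\mathcal M_{\mathbf z}$ by changing only the equation of $X_d$, to
$$X_d=U_d\,\mathbb 1\{\mathbf Z=\mathbf z\}.$$
Obtain $\mathcal M_{\mathrm{null}}$ by setting $X_d=0$.

Every action determines the value of $\mathbf Z$. In $\mathcal M_{\mathbf z}$, an action giving $\mathbf Z\ne\mathbf z$ breaks the chain, either at the first intervened $X_j$ or at $d$. It is therefore worse than $do(\mathbf Z=\mathbf z)$ by at least $2^{-d-10}$. Its observations have the same law as in $\mathcal M_{\mathrm{null}}$.

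Run any learner on $\mathcal M_{\mathrm{null}}$. It produces at most $T\le2^{m-1}$ values of $\mathbf Z$, so some $\mathbf z$ is missed with probability at least $1/2$. The runs on $\mathcal M_{\mathrm{null}}$ and $\mathcal M_{\mathbf z}$ can be coupled to agree until $\mathbf z$ is first produced. Hence the learner also misses $\mathbf z$ with probability at least $1/2$ in $\mathcal M_{\mathbf z}$. Its expected regret there is at least $2^{-d-11}T$. ∎
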